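# Learning to Estimate: A Short Proof of Asymptotic Efficiency in Meta Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang (2026) proved that a Residual Recurrent Deep Sets network trained on simulated tasks is first-order equivalent to the maximum likelihood estimator (MLE), at a cost in parameters and tasks that is polynomial in the sample size. We give a short proof of this theorem and of the approximation theorem behind it, with the same assumptions and bounds. The network, the MLE and the posterior mean are all compared with one quantity, the Fisher scoring update started at the true parameter. The comparison needs only a fourth moment bound for the MLE, which we obtain by integrating the square root of the likelihood ratio over a half-ball. No localization event, covering argument or concavity of the likelihood is needed. Beyond textbook facts, the only external result used is the standard rate of ReLU approximation for Hölder functions.

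## 1 Introduction

An estimator turns a sample into a guess at an unknown parameter, and in regular models its accuracy is judged against the maximum likelihood estimator (MLE). In *meta learning*, the estimator is itself fitted. One simulates many parameters, simulates a dataset from each, and trains a neural network to recover the parameter from the dataset. The likelihood is never evaluated, so it is not obvious that the result can match the MLE at a reasonable training cost.

Li and Yang (2026) showed that it can. They introduced *Residual Recurrent Deep Sets* (RRDS) and constructed a small network of this type that is close to the MLE (their Theorem 1). Their main result on estimation is that a network trained on polynomially many tasks is asymptotically efficient (their Theorem 2). We reprove both theorems in full.

The original proof works on events of exponentially high probability. A quadratic Kullback–Leibler bound and concentration over a net place the MLE near the truth, and concentration of the Hessian makes the log likelihood concave there. Three expansions, each on its own event, then treat the MLE, the network and the posterior mean. The network combines approximations of the score and the inverse information through multiplication subnetworks, and it contains a projection onto a polytope. Training is handled by Bernstein's inequality over a second net.

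Our proof is organized around the *Fisher scoring map*
$$
N(z)=z+\frac1n\sum_{i=1}^n I(z)^{-1}s_z(X_i),
$$
where $s_z$ is the score and $I(z)$ the Fisher information. At the true parameter $\theta$, the Jacobian of $N$ has mean zero. One Taylor expansion, valid for every dataset, therefore shows that $N$ sends any estimator with $L^4$ error $O(n^{-1/2})$ to within $O(n^{-1})$ of $N(\theta)$ in $L^2$. Each of the three estimators is tied directly to $N$.

- The network applies an approximation of $N$ to a moment estimator.
- The MLE is a fixed point of $N$, unless it lies on the boundary.
- The posterior mean is the posterior average of $N$ plus an explicit term of order $n^{-1}$.

What remains is the $L^4$ error of the MLE. The log likelihood is within a constant of its maximum, or above it, on half of a ball of radius of order $n^{-1/2}$ around the MLE. The error of the MLE can thus be bounded by an integral of the square root of the likelihood ratio, whose expectation is at most a Gaussian integral. This observation replaces all of the localization. A similar integration over a ball of network parameters handles training.

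The architecture and the strategy of passing through the posterior mean are due to Li and Yang, and our tools have classical origins. Appendix A gives the attributions and reviews related work.

**Notation.** We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $I_d$ for the identity matrix, and $P_nf=n^{-1}\sum_if(X_i)$. For noninteger $r$, $C^r$ is the usual Hölder class. The law of $Y$ is $\mathcal L(Y)$. The distance $d_{\rm BL}(P,Q)$ is the supremum of $|\int f\,dP-\int f\,dQ|$ over 1-Lipschitz $f$ with $|f|\le1$. The letters $c,C$ stand for positive constants whose values can differ between occurrences.

**Organization of the paper.** Section 2 describes the learning problem, Section 3 states the theorems, and Section 4 comments on the argument. After the literature review in Appendix A, the complete proofs occupy Appendices B–D.

## 2 Meta Learning for Parameter Estimation

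The setting in this section is that of Li and Yang (2026).

### 2.1 Meta learning formulation

Let $\mathcal X\subset\mathbb R^{d_X}$ be compact. Let $\Theta_0\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $U\supset\Theta_0$ be open. For $\theta\in U$, the law $\mathbb P_\theta$ has a positive density $p_\theta$ with respect to a finite Borel measure $\nu$ on $\mathcal X$. We write $\mathbb E_\theta$ for expectation when $X^n=(X_1,\ldots,X_n)$ is an i.i.d. sample from $\mathbb P_\theta$. Put
$$
\ell_\theta=\log p_\theta,\qquad s_\theta=\nabla_\theta\ell_\theta,\qquad I(\theta)=\mathbb E_\theta[s_\theta(X_1)s_\theta(X_1)^\top],\qquad \ell_n(\theta)=\sum_{i=1}^n\ell_\theta(X_i).
$$
The constrained MLE $\widehat\theta$ is any measurable maximizer of $\ell_n$ over $\Theta_0$.

A *task* is a pair $(\theta,X^n)$ in which $\theta$ has density $\pi$ and $X^n$ is then sampled from $\mathbb P_\theta$. Its law is $\mathbb Q_n$. The risk $\mathcal R(F)=\mathbb E_{\mathbb Q_n}\|F(X^n)-\theta\|^2$ is smallest at the posterior mean $F^*=\mathbb E_{\mathbb Q_n}[\theta\mid X^n]$, and
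$$
\mathcal R(F)-\mathcal R(F^*)=\mathbb E_{\mathbb Q_n}\|F-F^*\|^2. \tag{1}
$$

### 2.2 Residual recurrent deep sets

We need only RRDS networks with one refinement and with state and pooled dimensions equal to $d$. Such a network consists of four ReLU networks $\phi_0,\rho_0,\phi,\rho$ with values in $\mathbb R^d$, and computes
$$
z^{(0)}=\rho_0(P_n\phi_0),\qquad
F(X^n)=\Pi\Bigl\{z^{(0)}+\rho\bigl(P_n\phi(\cdot,z^{(0)}),\,z^{(0)}\bigr)\Bigr\}. \tag{2}
$$
Here $\Pi$ is the Euclidean projection onto $\Theta_0$, which is 1-Lipschitz and fixes $\Theta_0$. The depth $L$ is the total number of affine layers in the four blocks. An architecture declares each weight and bias to be either fixed or a coordinate of a trainable vector $\omega$, whose dimension is at most $W$. We write $F_\omega$ for the resulting network.

### 2.3 Meta training

Let $\mathcal D_M$ consist of $M$ independent tasks, and let $\widehat{\mathcal R}_M(F)$ be the average of $\|F(X^n)-\theta\|^2$ over them. For a class $\mathcal F=\{F_\omega:\|\omega\|\le\Gamma\}$, the trained network is a measurable choice of $\widehat F\in\mathcal F$ with
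$$
\widehat{\mathcal R}_M(\widehat F)\le\inf_{F\in\mathcal F}\widehat{\mathcal R}_M(F)+\varepsilon_{\rm opt}. \tag{3}
$$
It is evaluated on a new task independent of $\mathcal D_M$.

## 3 Theoretical Guarantees

The assumptions and theorems below are those of Li and Yang (2026, Section 3.1), and we keep their numbering.

**Assumption A1** (Model). *For some real $r\ge2$, the map $(x,\theta)\mapsto\ell_\theta(x)$ extends to a $C^{r+1}$ function near $\mathcal X\times U$. For some bounded measurable $T:\mathcal X\to\mathbb R^d$, the map $\mu(\theta)=\mathbb E_\theta T(X_1)$ is injective on $U$ and its Jacobian is invertible throughout $U$.*

**Theorem 1** (Approximation of the MLE). *Suppose Assumption A1 holds, and let $\kappa=(d_X+d)/r$. For every $\varepsilon\in(0,1)$ there is a network $\widetilde F$ of the form (2), with coefficients bounded by $C$ and with*
$$
L\le C\log(e/\varepsilon),\qquad W\le C\varepsilon^{-\kappa}\log(e/\varepsilon),
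$$
*such that, for all compact $\Theta_1\subset\operatorname{int}\Theta_0$ and all $n\ge1$,*
$$
\sup_{\theta\in\Theta_1}\mathbb E_\theta\|\widetilde F-\widehat\theta\|^2\le C_{\Theta_1}(\varepsilon^2+n^{-2}). \tag{4}
$$
*No constant depends on $n$ or $\varepsilon$. If $\varepsilon=o(n^{-1/2})$, then under each fixed $\theta\in\operatorname{int}\Theta_0$ we have $\sqrt n(\widetilde F-\widehat\theta)\to0$ in probability and $\sqrt n(\widetilde F-\theta)\xrightarrow{d}\mathcal N\{0,I(\theta)^{-1}\}$.*

**Guarantees for a trained network.** By (1), training aims at $F^*$. The next condition keeps $F^*$ close to $\widehat\theta$.

**Assumption A2** (Task distribution). *The density $\pi$ belongs to $C^1(\mathbb R^d)$, its support is a compact subset of $\operatorname{int}\Theta_0$, and $\mathcal J(\pi)=\int_{\{\pi>0\}}\|\nabla\log\pi\|^2\,\pi\,d\theta<\infty$.*

Fix $n\ge3$ and $\varepsilon_n\in[n^{-1},1)$. We allow any class $\mathcal F$ of networks of the form (2) that has the following properties for a constant $C_0$.

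- The depth is at most $C_0\log n$. The radius $\Gamma$, the number of trainable or nonzero coefficients, and the absolute values of the fixed coefficients are at most $n^{C_0}$.
- The class contains a network $F_{\omega_0}$ satisfying (4) with $\varepsilon=\varepsilon_n$.

Both properties hold for the architecture of Theorem 1 at accuracy $\varepsilon_n$, with any polynomial radius large enough to include $\widetilde F$. They also hold for the class used by Li and Yang (see Remark B.1).

**Theorem 2** (Efficiency of the trained network). *Suppose Assumptions A1 and A2 hold. For $n\ge3$, $M\ge1$ and $\delta\in(0,1)$, the following bound holds with probability at least $1-\delta$ over $\mathcal D_M$:*
$$
\begin{aligned}
\mathbb E\bigl[\|\widehat F-\widehat\theta\|^2\mid\mathcal D_M\bigr]
\le{}& C\,\frac{W\{(\log n)^2+\log(eM)\}+\log(3/\delta)}{M}\\
&+C\varepsilon_n^2+\frac{C\{1+\mathcal J(\pi)\}}{n^2}+4\varepsilon_{\rm opt},
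\end{aligned} \tag{5}
$$
*where $C$ does not depend on $n,M,\delta,\varepsilon_n$ or $\varepsilon_{\rm opt}$.*

*Suppose further that $\varepsilon_n^2$, $\varepsilon_{\rm opt}$ and $W\{(\log n)^2+\log(eM)\}/M$ are all $o(n^{-1})$. Then $\mathbb P\{\sqrt n\|\widehat F-\widehat\theta\|>\gamma\mid\mathcal D_M\}\to0$ in probability for every $\gamma>0$, and*
$$
d_{\rm BL}\Bigl[\mathcal L\{\sqrt n(\widehat F-\theta)\mid\theta,\mathcal D_M\},\ \mathcal N\{0,I(\theta)^{-1}\}\Bigr]\to0 \tag{6}
$$
*in probability over $(\theta,\mathcal D_M)$.*

The choice $\varepsilon_n=n^{-1/2}/\log n$ recovers the polynomial requirements found by Li and Yang. When $\varepsilon_{\rm opt}=o(n^{-1})$, efficiency holds with $W=O\{n^{\kappa/2}(\log n)^{\kappa+1}\}$ and $M=\lceil n^{\kappa/2+1}(\log n)^{\kappa+4}\rceil$.

## 4 Discussion

The proof never asks whether the MLE is unique or whether the observed information is invertible. This is why no exceptional events have to be removed: each comparison between estimators holds for all datasets and is then averaged. The moment function $T$ serves two purposes. It initializes the network, and it bounds the Hellinger distance between two members of the model from below.

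Li and Yang also prove theorems on model and variable selection, together with extensions to analytic models and the bootstrap. Those are separate results, and we do not treat them. The half-ball argument compares a maximized likelihood with an integrated one, so it would be natural to try it on the selection problems next.

---

# Supplementary Materials

## A Related Literature

**Neural estimators and amortized inference.** RRDS extends the Deep Sets of Zaheer et al. (2017), which Sainsbury-Dale et al. (2024) used to learn Bayes estimators. The closest work to ours is Li and Yang (2026), which contains the only earlier proof of Theorems 1 and 2 that we know. Besides their overall strategy, we borrow three devices from that proof: replacing $T$ by a ReLU network, integrating by parts under the posterior, and bounding the dependence of a network on its parameters layer by layer.

Two recent papers prove different efficiency theorems. Jiang et al. (2026) treat Deep Sets with a growing number of features, using saddlepoint and Laplace expansions. Yan et al. (2026) treat Transformers in semiparametric models, using sieve priors.

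**One-step estimators and likelihood ratios.** The efficiency of one scoring step is classical (van der Vaart, 1998, Section 5.7). So are moment bounds for the MLE, and deriving them from the expected square root of the likelihood ratio goes back to Ibragimov and Has'minskii (1981). Related bounds appear in Golubev and Spokoiny (2009) and Barnes and Dytso (2026). The conclusion of Lemma B.2 is therefore not new. The half-ball gives a very short route to it under Assumption A1.

**Integration by parts and integration over parameters.** In Proposition B.1 we weight the integration by parts with $I^{-1}$, which makes the scoring map appear and avoids a further expansion. This weight is familiar from the Bayesian Cramér–Rao bounds of Borovkov and Sakhanenko (1980) and Gill and Levit (1995). Lemma D.1 is a standard type of oracle inequality. Its proof, which integrates an exponential moment and then restricts to a small ball, is a PAC-Bayesian argument (Catoni, 2007; Alquier, 2021).

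## B Proofs of the Main Results

### B.1 Overview

Lemma B.1 sets up the smooth maps that the network approximates. Lemmas B.2 and B.3 carry the statistical content. All three are proved in Appendix C. The facts about networks and least squares that do not involve the likelihood are in Appendix D.

**Constants.** Constants may depend on the model, $T$ and $\Theta_0$. A constant $C_\tau$ may also depend on $\tau>0$, where
$$
\Theta_\tau=\{\theta\in\Theta_0:\operatorname{dist}(\theta,\partial\Theta_0)\ge\tau\}.
$$
Every compact subset of $\operatorname{int}\Theta_0$ lies in some $\Theta_\tau$.

We use one elementary moment bound. If $Y_1,\ldots,Y_n$ are i.i.d. and centered with $\|Y_i\|\le B$, then at most $3n^2$ terms in the expansion of $\|\sum_iY_i\|^4$ have nonzero mean. Hence
$$
\mathbb E\Bigl\|\frac1n\sum_{i=1}^nY_i\Bigr\|^4\le\frac{3B^4}{n^2}. \tag{7}
$$

### B.2 Preliminary results for the MLE and the scoring map

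**Lemma B.1** (Regularity). *Under Assumption A1, $I$ is positive definite and of class $C^r$ on $U$. After shrinking $U$, we may take $T$ to be a ReLU network. Moreover, there are a set $K=\{z:\operatorname{dist}(z,\Theta_0)\le a\}\subset U$ with $a>0$, and compactly supported $C^r$ maps $g:\mathbb R^d\to\mathbb R^d$ and $\psi:\mathbb R^{d_X}\times\mathbb R^d\to\mathbb R^d$, such that*
$$
g\{\mu(z)\}=z,\qquad\psi(x,z)=I(z)^{-1}s_z(x)\qquad(x\in\mathcal X,\ z\in K).
$$
*In particular, since $g$ is Lipschitz,*
$$
\|\mu(z)-\mu(\theta)\|\ge c\|z-\theta\|\qquad(z,\theta\in K). \tag{8}
$$

From now on the scoring map is defined on all of $\mathbb R^d$ by
$$
N(z)=z+P_n\psi(\cdot,z).
$$
On $K$ it equals $z+n^{-1}I(z)^{-1}\nabla\ell_n(z)$. Under $\mathbb P_\theta$ with $\theta\in\Theta_0$, the central limit theorem gives
$$
\sqrt n\{N(\theta)-\theta\}\xrightarrow{d}\mathcal N\{0,I(\theta)^{-1}\}. \tag{9}
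$$

**Lemma B.2** (Fourth moment of the MLE). *For all $\theta\in\Theta_0$ and $n\ge1$, we have $\mathbb E_\theta\|\widehat\theta-\theta\|^4\le Cn^{-2}$.*

**Lemma B.3** (Scoring map). *Let $n\ge1$.*

*(a) For every $\theta\in\Theta_0$ and every measurable $Z=Z(X^n)\in\mathbb R^d$,*
$$
\mathbb E_\theta\|N(Z)-N(\theta)\|^2\le C\bigl(n^{-2}+\mathbb E_\theta\|Z-\theta\|^4\bigr).
$$

*(b) For every $\theta\in\Theta_\tau$, we have $\mathbb E_\theta\|\widehat\theta-N(\theta)\|^2\le C_\tau n^{-2}$.*

### B.3 Proof of Theorem 1

**Step 1: Network construction.** Take $\phi_0=T$ and $\rho(u,z)=u$. By Lemma D.3, choose $\rho_0$ within $\varepsilon$ of $g$ on a fixed cube containing $T(\mathcal X)$. This cube contains $P_nT$, so $\|z^{(0)}\|\le1+\sup\|g\|$. By the same lemma, choose $\phi$ within $\varepsilon$ of $\psi$ on a fixed cube containing $\mathcal X\times\{z:\|z\|\le1+\sup\|g\|\}$.

The blocks $\phi_0$ and $\rho$ do not depend on $\varepsilon$. The other two have input dimensions $d$ and $d_X+d$, so Lemma D.3 gives the stated bounds on $L$, $W$ and the coefficients. For every dataset and every $\theta\in\Theta_0$,
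$$
\|z^{(0)}-\theta\|\le\varepsilon+C\|P_nT-\mu(\theta)\|,\qquad
\|\widetilde F-\Pi N(z^{(0)})\|\le\varepsilon. \tag{10}
$$
The first inequality holds because $g$ is Lipschitz and $g\{\mu(\theta)\}=\theta$. The second holds because $\Pi$ is 1-Lipschitz.

**Step 2: Mean-square error.** Since $\Pi\widehat\theta=\widehat\theta$, the second inequality in (10) gives
$$
\|\widetilde F-\widehat\theta\|\le\varepsilon+\|N(z^{(0)})-N(\theta)\|+\|N(\theta)-\widehat\theta\|.
$$
The first inequality and (7) give $\mathbb E_\theta\|z^{(0)}-\theta\|^4\le C(\varepsilon^4+n^{-2})$. The two parts of Lemma B.3 now yield (4).

**Step 3: Limit law.** Fix $\theta\in\operatorname{int}\Theta_0$ and let $\varepsilon=o(n^{-1/2})$. By (4) and Lemma B.3(b), both $\sqrt n(\widetilde F-\widehat\theta)$ and $\sqrt n\{\widehat\theta-N(\theta)\}$ tend to zero in $L^2$. The normal limit follows from (9). ∎

**Remark B.1.** Steps 2 and 3 use only (10), so they also cover the more elaborate blocks of Li and Yang. In that construction, $z^{(0)}$ is projected onto a polytope $P$ with $\Theta_0\subseteq P\subset U$. This keeps $z^{(0)}$ bounded and cannot move it away from $\theta$, so the first inequality persists. Their correction is built to be within $\varepsilon$ of $I(z)^{-1}P_ns_z$ for $z\in P$. This is the second inequality, once the cutoff defining $\psi$ is taken equal to one on $\mathcal X\times P$ as well.

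### B.4 The posterior mean and the proof of Theorem 2

Here $\tau=\operatorname{dist}(\operatorname{supp}\pi,\partial\Theta_0)$, so that $\operatorname{supp}\pi\subseteq\Theta_\tau$.

**Proposition B.1** (Posterior mean). *Under Assumptions A1 and A2, for all $n\ge1$,*
$$
\beta_n:=\mathbb E_{\mathbb Q_n}\|F^*-\widehat\theta\|^2\le C_\tau\{1+\mathcal J(\pi)\}n^{-2}.
$$

*Proof.* On $\{\pi>0\}$, define a vector $b$ by
$$
b_j=\sum_{k=1}^d\bigl\{\partial_k(I^{-1})_{jk}+(I^{-1})_{jk}\,\partial_k\log\pi\bigr\},
$$
and set $b=0$ elsewhere. Then $\int\|b\|^2\pi\le C\{1+\mathcal J(\pi)\}$.

Fix the data. Each function $(I^{-1})_{jk}\,\pi\,e^{\ell_n}$ is $C^1$ with compact support, so its derivative $\partial_k$ integrates to zero. Also $\nabla\pi=0$ wherever $\pi=0$, because $\pi\ge0$. Summing over $k$ gives
$$
\int\bigl[n\{N(z)-z\}+b(z)\bigr]\,\pi(z)e^{\ell_n(z)}\,dz=0.
$$
The posterior density is proportional to $\pi e^{\ell_n}$, and $\widehat\theta$ is a function of the data. Therefore
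$$
F^*-\widehat\theta=\mathbb E_{\mathbb Q_n}\bigl[N(\theta)-\widehat\theta+n^{-1}b(\theta)\mid X^n\bigr].
$$
Jensen's inequality gives $\beta_n\le2\,\mathbb E_{\mathbb Q_n}\|N(\theta)-\widehat\theta\|^2+2n^{-2}\int\|b\|^2\pi$, and Lemma B.3(b) bounds the first term. ∎

*Proof of Theorem 2.* In this proof, $C$ may also depend on $\tau$, on $C_0$ and on the constant in (4).

**Step 1: The risk bound.** Write $\widehat F=F_{\widehat\omega}$ and $\mathcal E(\omega)=\mathbb E_{\mathbb Q_n}\|F_\omega-F^*\|^2$, and let $r_n$ be the left side of (5). By the triangle inequality and (4) with $\Theta_1=\Theta_\tau$,
$$
r_n\le2\mathcal E(\widehat\omega)+2\beta_n,\qquad
\mathcal E(\omega_0)\le C(\varepsilon_n^2+n^{-2})+2\beta_n.
$$
By (3) and Lemmas D.1 and D.2, with probability at least $1-\delta$,
$$
\mathcal E(\widehat\omega)\le3\mathcal E(\omega_0)+2\varepsilon_{\rm opt}+C\,\frac{W\{(\log n)^2+\log(eM)\}+\log(1/\delta)}{M}.
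$$
These three inequalities and Proposition B.1 give (5).

**Step 2: The limits.** Under the rate conditions, the right side of (5) is $o(n^{-1})$ for each fixed $\delta$. Hence $nr_n\to0$ in probability. The first limit follows, since the conditional probability in question is at most $nr_n/\gamma^2$.

Let $\Delta_n(\theta,\mathcal D_M)$ be the distance in (6). Let $\eta_n(\theta)$ be the $d_{\rm BL}$ distance between the law of the left side of (9) and its limit. With $\mathcal D_M$ held fixed,
$$
\Delta_n\le\sqrt n\,\mathbb E_\theta\|\widehat F-\widehat\theta\|+\sqrt n\,\mathbb E_\theta\|\widehat\theta-N(\theta)\|+\eta_n(\theta).
$$
Integrating over $\theta$ and using the Cauchy–Schwarz inequality and Lemma B.3(b), we get
$$
\int\Delta_n\,\pi\,d\theta\le\sqrt{nr_n}+Cn^{-1/2}+\int\eta_n\,\pi\,d\theta.
$$
The last integral tends to zero by (9) and bounded convergence, so the left side tends to zero in probability. As $0\le\Delta_n\le2$, it follows that $\mathbb E\Delta_n\to0$, which proves (6). ∎

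## C Proofs of the Technical Lemmas

### C.1 Regularity (Lemma B.1)

Since $\mathcal X$ is compact and $\nu$ is finite, we may differentiate under the integral sign. Thus $\mu\in C^{r+1}$, $I\in C^r$, $\mathbb E_\theta s_\theta=0$ and $D\mu(\theta)=\mathbb E_\theta[Ts_\theta^\top]$. If $v^\top I(\theta)v=0$, then $s_\theta^\top v=0$ almost surely, so $D\mu(\theta)v=0$ and $v=0$. Hence $I$ is positive definite.

Choose $a$ so small that $K\subset U$. By the inverse function theorem, $\mu^{-1}$ is of class $C^{\lfloor r\rfloor+1}$ on the open set $\mu(U)$. The map $I(z)^{-1}s_z(x)$ is of class $C^r$ near $\mathcal X\times K$. Multiplying these two maps by smooth cutoffs equal to one on $\mu(K)$ and on $\mathcal X\times K$ gives $g$ and $\psi$, and hence (8).

It remains to replace $T$. Smooth functions are dense in $L^1(\nu)$, so by Lemma D.3 ReLU networks are dense too. Let $\widetilde T$ be a ReLU network with mean map $\widetilde\mu$. Since $\nabla_zp_z$ is bounded on $\mathcal X\times K$ and $K$ is convex, $\widetilde\mu-\mu$ is Lipschitz on $K$ with constant at most $C\|\widetilde T-T\|_{L^1(\nu)}$. Choose $\widetilde T$ so that this is at most half the constant in (8). Then $\widetilde\mu$ satisfies (8) with $c/2$, so it is injective and has an invertible Jacobian on $\operatorname{int}K$. Replace $(T,U)$ by $(\widetilde T,\operatorname{int}K)$ and repeat the preceding paragraph. ∎

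### C.2 Fourth moment of the MLE (Lemma B.2)

Let $z\in K$. By (8), the boundedness of $T$ and the Cauchy–Schwarz inequality,
$$
c\|z-\theta\|^2\le\Bigl(\int|p_z-p_\theta|\,d\nu\Bigr)^2\le4\int(\sqrt{p_z}-\sqrt{p_\theta})^2d\nu=8\Bigl(1-\int\sqrt{p_zp_\theta}\,d\nu\Bigr).
$$
By independence, it follows that
$$
\mathbb E_\theta\,e^{\{\ell_n(z)-\ell_n(\theta)\}/2}=\Bigl(\int\sqrt{p_zp_\theta}\,d\nu\Bigr)^n\le e^{-cn\|z-\theta\|^2}. \tag{11}
$$

Now fix any dataset and consider
$$
H=\bigl\{z:\ \|z-\widehat\theta\|\le a/\sqrt n,\quad\langle\nabla\ell_n(\widehat\theta),z-\widehat\theta\rangle\ge0\bigr\}\subseteq K.
$$
This set is a half-ball, or a full ball if the gradient vanishes, so its volume is at least $cn^{-d/2}$. The Hessian of $\ell_n$ is bounded by $Cn$ on $K$. For $z\in H$, Taylor's formula and the triangle inequality therefore give
$$
\ell_n(z)\ge\ell_n(\widehat\theta)-C\ge\ell_n(\theta)-C,\qquad
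\|\widehat\theta-\theta\|\le\|z-\theta\|+a/\sqrt n.
$$
Averaging over $H$, and then enlarging the domain of integration to $K$, we obtain
$$
\|\widehat\theta-\theta\|^4\le Cn^{d/2}\int_K\bigl(\|z-\theta\|+a/\sqrt n\bigr)^4\,e^{\{\ell_n(z)-\ell_n(\theta)\}/2}\,dz.
$$
The right side no longer involves $\widehat\theta$. Take expectations, apply (11), and substitute $u=\sqrt n(z-\theta)$:
$$
\mathbb E_\theta\|\widehat\theta-\theta\|^4\le\frac C{n^2}\int_{\mathbb R^d}(\|u\|+a)^4e^{-c\|u\|^2}du\le\frac{C}{n^2}.\qquad∎
$$

### C.3 Scoring map (Lemma B.3)

(a) The identity $\int\psi(x,z)p_z(x)\,\nu(dx)=0$ holds for $z\in K$. Differentiating it at $z=\theta\in\operatorname{int}K$ gives
$$
\mathbb E_\theta D_z\psi(X_1,\theta)=-\mathbb E_\theta[\psi(X_1,\theta)s_\theta(X_1)^\top]=-I_d.
$$
Thus $DN(\theta)=I_d+P_nD_z\psi(\cdot,\theta)$ is an average of bounded, centered, i.i.d. matrices, and (7) gives $\mathbb E_\theta\|DN(\theta)\|^4\le Cn^{-2}$.

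Since $r\ge2$ and $\psi$ has compact support, the second derivatives of $N$ are bounded on $\mathbb R^d$, uniformly in $n$ and the data. Hence
$$
\|N(Z)-N(\theta)\|\le\|DN(\theta)\|\,\|Z-\theta\|+C\|Z-\theta\|^2\le\|DN(\theta)\|^2+C\|Z-\theta\|^2.
$$
Squaring and taking expectations proves (a).

(b) If $\widehat\theta\in\operatorname{int}\Theta_0$, then $\nabla\ell_n(\widehat\theta)=0$ and so $N(\widehat\theta)=\widehat\theta$. Otherwise $\|\widehat\theta-\theta\|\ge\tau$, while $\|N(\widehat\theta)-\widehat\theta\|\le\sup\|\psi\|$. In both cases,
$$
\|\widehat\theta-N(\widehat\theta)\|\le C\tau^{-2}\|\widehat\theta-\theta\|^2.
$$
Combining this with (a) for $Z=\widehat\theta$ gives $\mathbb E_\theta\|\widehat\theta-N(\theta)\|^2\le C_\tau(n^{-2}+\mathbb E_\theta\|\widehat\theta-\theta\|^4)$. Lemma B.2 completes the proof. ∎

## D General Tools and Standard Results

### D.1 Generalization over training tasks

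**Lemma D.1** (Least squares over a ball). *For $\omega\in\mathbb R^w$ with $\|\omega\|\le\Gamma+1$, let $F_\omega$ be a measurable estimator with values in $\Theta_0$. Suppose that $\omega\mapsto F_\omega(x^n)$ is $\Lambda$-Lipschitz for every $x^n$, with $\Lambda\ge1$, and that $\pi$ is supported in $\Theta_0$. Put $D=\operatorname{diam}\Theta_0$ and $\mathcal E(\omega)=\mathbb E_{\mathbb Q_n}\|F_\omega-F^*\|^2$, and fix $\omega_0$ with $\|\omega_0\|\le\Gamma$.*

*Then, with probability at least $1-\delta$, every $\widehat\omega$ with $\|\widehat\omega\|\le\Gamma$ and $\widehat{\mathcal R}_M(F_{\widehat\omega})\le\widehat{\mathcal R}_M(F_{\omega_0})+\varepsilon_{\rm opt}$ satisfies*
$$
\mathcal E(\widehat\omega)\le3\mathcal E(\omega_0)+2\varepsilon_{\rm opt}+\frac{32D^2\bigl[w\log\{(\Gamma+1)M\Lambda\}+\log(1/\delta)\bigr]+6D}{M}.
$$

*Proof.* For one task, let $h=\|F_\omega-\theta\|^2-\|F_{\omega_0}-\theta\|^2$. Then $|h|\le D^2$ and $|h|\le2D\|F_\omega-F_{\omega_0}\|$. By (1) and the triangle inequality,
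$$
\mathbb Eh=\mathcal E(\omega)-\mathcal E(\omega_0),\qquad\mathbb Eh^2\le8D^2\{\mathcal E(\omega)+\mathcal E(\omega_0)\}.
$$
Take $\lambda=1/(16D^2)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{-\lambda h}\le\exp[-\lambda\{\mathcal E(\omega)-3\mathcal E(\omega_0)\}/2]$. As the tasks are independent, $\mathbb Ee^{\lambda MV(\omega)}\le1$ for
$$
V(\omega)=\tfrac12\{\mathcal E(\omega)-3\mathcal E(\omega_0)\}-\{\widehat{\mathcal R}_M(F_\omega)-\widehat{\mathcal R}_M(F_{\omega_0})\}.
$$
By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$ the average of $e^{\lambda MV}$ over the ball $\|\omega\|\le\Gamma+1$ is at most $1/\delta$.

The function $V$ is $3D\Lambda$-Lipschitz. Hence $V\ge V(\widehat\omega)-3D/M$ on the ball of radius $1/(M\Lambda)\le1$ about $\widehat\omega$. This small ball lies inside the large one and occupies a fraction $\{(\Gamma+1)M\Lambda\}^{-w}$ of its volume. On the event above, therefore,
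$$
\lambda M\{V(\widehat\omega)-3D/M\}\le w\log\{(\Gamma+1)M\Lambda\}+\log(1/\delta).
$$
The claim follows because $\mathcal E(\widehat\omega)\le3\mathcal E(\omega_0)+2\varepsilon_{\rm opt}+2V(\widehat\omega)$. ∎

**Lemma D.2** (Dependence on the network parameters). *For the classes of Section 3 and every dataset $x^n$, the map $\omega\mapsto F_\omega(x^n)$ is $\Lambda$-Lipschitz on $\{\|\omega\|\le\Gamma+1\}$, with $0\le\log\Lambda\le C(\log n)^2$.*

*Proof.* Before the projection, (2) is computed in $m=L+3$ stages: the affine layers, two averages and one addition. Each unit forms a sum $\sum_kw_ky_k$, possibly followed by a ReLU. Each $w_k$ is fixed or is a coordinate of $\omega$. Each $y_k$ is an earlier unit, a data coordinate or the constant one.

Choose $A=n^C\ge1$ to bound the number of terms in each sum, all $|w_k|$, and all data coordinates. We claim that a unit at stage $j$ is bounded by $A^{2j+1}$ and is $jA^{2j}$-Lipschitz in $\omega$. This holds for the inputs, which form stage zero. The induction step is
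$$
A\cdot A\cdot A^{2j-1}=A^{2j+1},\qquad A\{A\,(j-1)A^{2j-2}+A^{2j-1}\}=jA^{2j}.
$$
Since $\Pi$ is 1-Lipschitz, we may take $\Lambda=\sqrt d\,mA^{2m}$, where $m\le C\log n$. ∎

### D.2 ReLU approximation

**Lemma D.3** (Schmidt-Hieber, 2020). *Let $f:\mathbb R^k\to\mathbb R^d$ be of class $C^r$, and let $Q\subset\mathbb R^k$ be a compact cube. For every $\varepsilon\in(0,1)$ there is a ReLU network $\widetilde f$ with $\sup_Q\|\widetilde f-f\|\le\varepsilon$, with depth at most $C\log(e/\varepsilon)$, and with at most $C\varepsilon^{-k/r}\log(e/\varepsilon)$ nonzero coefficients, each bounded by $C$. The constant depends only on $f$, $r$ and $Q$.*

*Proof.* For scalar $f$ on $[0,1]^k$, Theorem 5 of Schmidt-Hieber (2020) gives constants $C$ and $J_0$, depending only on $k$, $r$ and the Hölder norm of $f$, with the following property. For all integers $m\ge1$ and $J\ge J_0$, some ReLU network of depth at most $Cm$, with at most $CJm$ nonzero coefficients, all in $[-1,1]$, has uniform error at most $C(J2^{-m}+J^{-r/k})$.

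Take $J$ and $m$ to be sufficiently large constant multiples of $\varepsilon^{-k/r}$ and $\log(e/\varepsilon)$, rounded up. For the general case, map $Q$ affinely onto the unit cube and place the $d$ coordinate networks in parallel. ∎
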